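\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of exact null-controllability for interconnected abstract evolution systems with scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shklyar's sufficient condition for the exact null-controllability of a plant driven by the scalar output of a second control system. The plant has simple, discrete spectrum and a Riesz basis of eigenvectors, and an associated family of exponentials is strongly minimal. The second system has relative degree one and its output vector lies in the domain of the adjoint generator. The proof consists of a change of variables and a bounded feedback. One further elementary lemma treats a controllable zero eigenvalue, where the original argument has a gap.
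\end{abstract}

\noindent\textbf{Keywords:} null-controllability, interconnected systems, strongly minimal families.

\section{Introduction and problem statement}

In many control problems the input reaches the plant through an actuator with dynamics of its own. Shklyar \cite[Theorem 3]{S13} found a sufficient condition under which such a plant can be brought to rest in a given time. Our aim is to prove his theorem by a direct argument.

Let $A_1,A_2$ generate $C_0$-semigroups $S_1(t),S_2(t)$ on complex separable Hilbert spaces $X_1,X_2$. Let $b_1\in X_1$, $b_2,c\in X_2$ and $T>0$. On $[0,T]$ consider the system
\begin{align}
\dot x_1(t)&=A_1x_1(t)+b_1v(t), & x_1(0)&=x_1^0, \label{plant}\\
v(t)&=(x_2(t),c), \label{link}\\
\dot x_2(t)&=A_2x_2(t)+b_2u(t), & x_2(0)&=x_2^0. \label{act}
\end{align}
Solutions are mild, and inner products are linear in the first argument. The problem is to find a scalar control $u\in L_2[0,T]$ for which $x_1(T)=0$. The main result, Theorem \ref{main}, solves it under the spectral assumptions and condition (M) of Section \ref{basic}, when $c\in D(A_2^*)$ and $(b_2,c)\ne0$.

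The proof in \cite{S13} constructs a semigroup on $X_1\times\mathbb C$, studies the spectrum of its generator, and applies a previously established controllability criterion to it. It then recovers $u$ from a Volterra equation of the first kind, by way of an equation of the second kind, its resolvent series and the regularity of its solution.

Here these steps are replaced by two differentiations. The first shows that suitable combinations $y_j$ of $v$ and the modes of $x_1$ satisfy $\dot y_j=g_j\dot v$, where the $g_j$ are exactly the exponentials in the hypothesis. The second shows that a feedback lets us prescribe $\dot v$. If $0$ is not an eigenvalue of $A_1$, this is the whole proof.

The results of \cite{S13} also allow a zero eigenvalue. In that case the generator on $X_1\times\mathbb C$ has a Jordan block at $0$. The proof in \cite{S13} overlooks the generalized eigenvector, and so leaves the zero mode of $x_1(T)$ uncontrolled. Lemma \ref{zero} fills this gap without enlarging $T$. The general results of \cite{Olive} on controlling finitely many additional modes would require a strictly larger time.

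Several ingredients are known. The division of the problem into a plant part and an actuator part comes from \cite{S13}, and our $y_j$ are, up to a factor $e^{-\lambda_jt}$, the coordinates given by the adjoint eigenvectors computed there. Similar changes of variables are used for cascades in \cite{DLM}. Lemma \ref{moment} is classical \cite{Boas,Young}. The feedback in Lemma \ref{track} is the standard one for systems of relative degree one \cite{MR,IST}. The antecedents of Lemma \ref{zero} are described in Remark \ref{origin}. Shklyar later studied triangular systems in which both components have a spectral structure \cite{S24}, and unbounded input operators \cite{S22}; the text of the latter paper was not available to us.

\section{Basic assumptions and definitions}\label{basic}

We work in the setting of the theorems of \cite{S13}.
\begin{enumerate}
\item The spectrum $\sigma_1$ of $A_1$ consists of simple eigenvalues and has no finite limit point.
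\item The eigenvectors of $A_1$ form a Riesz basis of $X_1$.\footnote{The list of assumptions in \cite{S13} asks only for a basis of their span, but Theorem 1 there, on which the proofs rest, requires a basis of $X_1$. Completeness cannot be dropped: one could otherwise add to $A_1$ an uncontrolled summand with empty spectrum, such as the generator of the nilpotent shift on $L_2[0,2T]$.}
\end{enumerate}
No spectral assumption is made on $A_2$.

Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $A_1$. Put $\lambda_0=0$, whether or not $0\in\sigma_1$. For $\lambda_j\in\sigma_1$, let $\psi_j$ be the corresponding element of the biorthogonal basis, so that $A_1^*\psi_j=\bar\lambda_j\psi_j$, and put $b_{1j}=(b_1,\psi_j)$. The map $x\mapsto((x,\psi_j))_j$ is a bijection of $X_1$ onto $\ell_2$. Define
\begin{equation}\label{family}
\beta_0=1,\qquad \beta_j=\frac{b_{1j}}{\lambda_j}\quad(j\ge1),\qquad
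g_j(t)=\beta_je^{-\lambda_jt}\quad(j\ge0).
\end{equation}
Both $(\lambda_j\beta_j)$ and $\beta=(\beta_j)$ belong to $\ell_2$, the latter because $\inf_{j\ge1}|\lambda_j|>0$.

We write $L_2$ and $H^1$ for the Lebesgue and Sobolev spaces on $[0,T]$, and $H_0^1$ for the functions in $H^1$ that vanish at both ends. The unit vectors of $\ell_2$ are denoted by $e_j$.

\begin{definition}
The family $\{g_j\}_{j\ge0}$ is \emph{strongly minimal} if there is $\gamma>0$ such that
$\gamma\sum|a_j|^2\le\|\sum a_jg_j\|_{L_2}^2$ for all finite sequences $(a_j)$.
\end{definition}

The hypothesis on the plant is the following.
\begin{itemize}
\item[(M)] The family (\ref{family}) is strongly minimal, and $b_{10}\ne0$ if $0\in\sigma_1$.
\end{itemize}
The second clause is imposed in \cite{S13} in the remark before Theorem 2. It is necessary, since otherwise $(x_1(t),\psi_0)$ is constant.

\begin{lemma}\label{moment}
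If the family (\ref{family}) is strongly minimal, there is a bounded linear operator $W:\ell_2\to L_2$ such that
$\int_0^Tg_j\,Wd\,dt=d_j$ for all $d\in\ell_2$ and $j\ge0$.
\end{lemma}

\begin{proof}
The map $\sum a_jg_j\mapsto(a_j)$ is well defined and bounded on finite sums, so it extends to a bounded operator $C:L_2\to\ell_2$. Put $Wd=\overline{C^*\bar d}$. Then $\int_0^Tg_j\,Wd\,dt=(Cg_j,\bar d)=d_j$.
\end{proof}

From semigroup theory we use only that mild solutions are weak solutions \cite{Ball}. That is, if $A$ generates a $C_0$-semigroup, $x$ is a mild solution of $\dot x=Ax+bu$ with $u\in L_2$, and $\varphi\in D(A^*)$, then $(x(\cdot),\varphi)\in H^1$ and
\begin{equation}\label{weak}
\frac d{dt}(x,\varphi)=(x,A^*\varphi)+(b,\varphi)u\qquad\text{a.e.}
\end{equation}

\section{Controllability of interconnected equations}

\subsection{Controllability of the plant by smooth controls}

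\begin{definition}
Equation (\ref{plant}) is \emph{exactly null-controllable by smooth controls} on $[0,T]$ if, for all $x_1^0\in X_1$ and $\alpha\in\mathbb C$, some $v\in H^1$ with $v(0)=\alpha$ and $v(T)=0$ gives $x_1(T)=0$.
\end{definition}

The next lemma is needed only when $0\in\sigma_1$. It provides a control that moves the zero mode and no other. Put
\[
m_j(f)=\int_0^Te^{-\lambda_jt}f(t)\,dt,\qquad Jf(t)=\int_0^tf(s)\,ds.
\]

\begin{lemma}\label{zero}
If the family (\ref{family}) is strongly minimal, there is $p\in H_0^1$ with $m_0(p)\ne0$ and $m_j(p)=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Suppose that there is no such $p$.

\textbf{1.} \emph{The moments $m_j$, $j\ge0$, determine a function in $L_2$.}
Let all moments of $h$ vanish. Then $Jh\in H_0^1$, and integration by parts gives $m_j(Jh)=0$ for $j\ge1$. By our supposition, $m_0(Jh)=0$ too. Iterating, we get $m_0(J^nh)=\frac1{n!}\int_0^T(T-t)^nh(t)\,dt=0$ for all $n\ge0$, so $h=0$.

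\textbf{2.} \emph{A series expansion.}
Put $w_j=W(\beta_je_j)$ and $w=W\beta=\sum_{j\ge0}w_j$. Strong minimality forces $\beta_k\ne0$, so $m_k(w_j)=\delta_{jk}$ and $m_k(w)=1$. We may therefore define
\begin{equation}\label{q}
q_j(t)=\int_t^Te^{\lambda_j(t-s)}w(s)\,ds=e^{\lambda_jt}-\int_0^te^{\lambda_j(t-s)}w(s)\,ds.
\end{equation}
Then $\dot q_j=\lambda_jq_j-w$, $q_j(0)=1$ and $q_j(T)=0$. Applying $m_k$ to this equation and integrating by parts gives $(\lambda_k-\lambda_j)m_k(q_j)=0$. By Step 1, the nonzero function $q_j$ is a multiple of $w_j$. Write $w_j=r_jq_j$.

Integrating the equation for $q_j$ gives $q_j-\lambda_jJq_j=1-Jw=q_0$, so $r_jq_0=w_j-\lambda_jJw_j$. Choose $|\theta_j|=1$ with $\theta_jr_j=|r_j|$. Then
\[
\Big(\sum_{j\le n}|r_j|\Big)q_0
=W\Big(\sum_{j\le n}\theta_j\beta_je_j\Big)-JW\Big(\sum_{j\le n}\theta_j\lambda_j\beta_je_j\Big).
\]
The right side is bounded in $L_2$ uniformly in $n$. Hence $\rho=\sum|r_j|<\infty$.

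\textbf{3.} \emph{A contradiction.}
For $a>0$ put
\[
M(t)=\int_t^Te^{as}|w(s)|\,ds,\qquad \varepsilon(a)=\sum_{\operatorname{Re}\lambda_j<-a}|r_j|.
\]
Note that $M(0)\ge|m_0(w)|=1$. If $\operatorname{Re}\lambda_j\ge-a$, the first formula in (\ref{q}) gives $e^{at}|q_j(t)|\le M(t)$. Otherwise the second gives $e^{at}|q_j(t)|\le1+M(0)\le2M(0)$. Since $w=\sum r_jq_j$,
\[
-\dot M(t)=e^{at}|w(t)|\le\rho M(t)+2\varepsilon(a)M(0)\qquad\text{a.e.}
\]
Multiply by $e^{\rho t}$ and integrate, using $M(T)=0$. This yields $1\le2Te^{\rho T}\varepsilon(a)$. But $\varepsilon(a)\to0$ as $a\to\infty$, because $\rho<\infty$.
\end{proof}

\begin{remark}\label{origin}
When $0\in\sigma_1$, the conclusion of Lemma \ref{zero} is the special case of Theorem \ref{smooth} in which $\alpha=0$ and $x_1^0$ is the eigenvector for $0$. So every proof of that theorem must establish it.

Step 2 is the classical division of a generating function by $z-\lambda_j$ \cite{Young}, written in the time domain. It amounts to $1/F(z)=1+\sum r_j/(z-\lambda_j)$ for $F(z)=1-\int_0^Te^{-zt}w(t)\,dt$. In the theory of rank one perturbations, such expansions are handled by Liouville-type theorems \cite{Baranov}. Step 3 uses a Gronwall estimate instead.
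\end{remark}

\begin{theorem}[{\cite[Theorem 2]{S13}}]\label{smooth}
Under assumptions 1 and 2, equation (\ref{plant}) is exactly null-controllable by smooth controls on $[0,T]$ if and only if (M) holds.
\end{theorem}

\begin{proof}
For $v\in H^1$ with $v(0)=\alpha$, put
\[
y_0=v,\qquad y_j=e^{-\lambda_jt}\big[(x_1,\psi_j)+\beta_jv\big]\quad(j\ge1).
\]
By (\ref{weak}), the derivative of $(x_1,\psi_j)$ is $\lambda_j[(x_1,\psi_j)+\beta_jv]$ for $j\ge1$. Hence
\[
\dot y_j=g_j\dot v\qquad(j\ge0).
\]
The conditions $v(T)=0$ and $(x_1(T),\psi_j)=0$ for $j\ge1$ say that every $y_j(T)$ vanishes. They are therefore equivalent to
\begin{equation}\label{mom}
\int_0^Tg_j\dot v\,dt=-y_j(0)\qquad(j\ge0).
\end{equation}
Here $y(0)=\alpha\beta+\big(0,(x_1^0,\psi_1),(x_1^0,\psi_2),\dots\big)$ belongs to $\ell_2$.

\emph{Sufficiency.} The control $v=\alpha-JWy(0)$ satisfies (\ref{mom}). If $0\notin\sigma_1$, then $x_1(T)=0$ and we are done. If $0\in\sigma_1$, take $p$ from Lemma \ref{zero}. Adding $\zeta p$ to $v$ preserves $v(0)$ and $v(T)$, and changes $(x_1(T),\psi_j)$ by $\zeta b_{1j}e^{\lambda_jT}m_j(p)$. This number is zero for $j\ge1$, while $b_{10}m_0(p)\ne0$. So a suitable $\zeta\in\mathbb C$ gives $x_1(T)=0$.

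\emph{Necessity} (not used below). Every $d\in\ell_2$ equals $-y(0)$ for some $x_1^0$ and $\alpha$. If $v_d$ is a corresponding control, (\ref{mom}) gives $|\sum a_jd_j|\le\|\dot v_d\|\,\|\sum a_jg_j\|$ for finite sequences $a$. By the uniform boundedness principle, the finite sequences with $\|\sum a_jg_j\|\le1$ form a bounded subset of $\ell_2$. This is strong minimality. The necessity of the second clause of (M) was noted above.
\end{proof}

\subsection{Controllability criterion for the interconnected system}

\begin{definition}
System (\ref{plant})--(\ref{act}) is \emph{exactly null-controllable} on $[0,T]$ if, for all $x_1^0\in X_1$ and $x_2^0\in X_2$, some $u\in L_2$ gives $x_1(T)=0$.
\end{definition}

\subsubsection{Regular case $(b_2,c)\ne0$}

\begin{lemma}\label{track}
Let $c\in D(A_2^*)$ and $(b_2,c)\ne0$. For every $x_2^0\in X_2$ and every $v\in H^1$ with $v(0)=(x_2^0,c)$, there is $u\in L_2$ such that $(x_2(t),c)=v(t)$ on $[0,T]$.
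\end{lemma}

\begin{proof}
Use the feedback
\begin{equation}\label{fb}
u=\frac{\dot v-(x_2,A_2^*c)}{(b_2,c)}.
\end{equation}
Substituted into $S_2(t)x_2^0+\int_0^tS_2(t-s)b_2u(s)\,ds$, it defines a map $\Phi$ of $C([0,T];X_2)$ into itself. For some $L>0$ we have $\|\Phi x(t)-\Phi\tilde x(t)\|\le L\int_0^t\|x-\tilde x\|\,ds$, so $\Phi$ is a contraction in the norm $\sup_te^{-2Lt}\|x(t)\|$. Its fixed point $x_2$ is the mild solution of (\ref{act}) for the control (\ref{fb}), and this control lies in $L_2$. By (\ref{weak}), the functions $(x_2,c)$ and $v$ have the same derivative. They also agree at $t=0$.
\end{proof}

\begin{theorem}[Main theorem, {\cite[Theorem 3]{S13}}]\label{main}
Under assumptions 1 and 2, suppose that
\begin{itemize}
\item condition (M) holds;
\item $c\in D(A_2^*)$ and $(b_2,c)\ne0$.
\end{itemize}
Then system (\ref{plant})--(\ref{act}) is exactly null-controllable on $[0,T]$.
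\end{theorem}

\begin{proof}
Theorem \ref{smooth} with $\alpha=(x_2^0,c)$ gives $v\in H^1$ that steers $x_1^0$ to $0$. Lemma \ref{track} gives $u\in L_2$ whose output is $v$.
\end{proof}

This completes the proof of the main theorem. The rest of the section shows that Lemma \ref{track} also handles the two variants considered in \cite{S13}. With $K(t)=(S_2(t)b_2,c)$, the output is
\begin{equation}\label{out}
v(t)=(S_2(t)x_2^0,c)+(K*u)(t),
\end{equation}
where $K$ and $u$ are extended by zero to $t<0$.

\subsubsection{Singular case $(b_2,c)=0$}

For a distributional control, the output is defined by (\ref{out}).

\begin{theorem}[{\cite[Theorem 4]{S13}}]\label{singular}
Under assumptions 1 and 2, suppose that (M) holds, $c\in D((A_2^*)^2)$, $(b_2,c)=0$ and $(b_2,A_2^*c)\ne0$. Then for all $x_1^0,x_2^0$ there is $U\in L_2$ such that the distribution $u=\dot U$ gives $x_1(T)=0$.
\end{theorem}

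\begin{proof}
Choose $v$ as in Theorem \ref{main}. The function $f=v-(S_2(\cdot)x_2^0,c)$ lies in $H^1$ and vanishes at $0$. Since $K(0)=0$, we have $K*\dot U=\dot K*U$, where $\dot K(t)=(S_2(t)b_2,A_2^*c)$. Lemma \ref{track}, with zero initial state and $A_2^*c$ in place of $c$, gives $U$ with $\dot K*U=f$.
\end{proof}

\subsection{The dual criterion}

\begin{theorem}\label{dual}
Under assumptions 1 and 2, suppose that (M) holds, $b_2\in D(A_2)$ and $(b_2,c)\ne0$. Then for all $x_1^0\in X_1$ and $x_2^0\in D(A_2)$ some $u\in L_2$ gives $x_1(T)=0$.
\end{theorem}

\begin{proof}
Define $v$ and $f$ as in the preceding proof. Now $f\in H^1$ because $x_2^0\in D(A_2)$. We have $\overline{K(t)}=(S_2^*(t)c,b_2)$. So Lemma \ref{track}, with zero initial state and $(A_2^*,c,b_2)$ in place of $(A_2,b_2,c)$, gives $\bar u$ with $\bar K*\bar u=\bar f$.
\end{proof}

In \cite[Theorem 5]{S13} this is asserted for every $x_2^0\in X_2$. Section \ref{counter} shows that the assertion fails in that generality.

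\section{Examples}

\subsection{A heat equation driven by a wave equation}

Let $A_1=d^2/dx^2$ on $L_2[0,\pi]$, with Dirichlet or Neumann conditions and orthonormal eigenvectors. Then $\lambda_j=-j^2$, and $0\in\sigma_1$ in the Neumann case. Suppose that all $b_{1j}$ are nonzero and that $\log|b_{1j}|=o(j^2)$.

Condition (M) then holds for every $T>0$. Indeed, the estimates of Fattorini and Russell \cite{FR}, applied to the exponents $j^2+1$, give functions $\eta_j\in L_2$ and a constant $C$ with
\[
\int_0^Te^{-k^2s}\eta_j(s)\,ds=\delta_{jk},\qquad\|\eta_j\|\le Ce^{Tj^2/2}\qquad(j,k\ge0).
\]
The functions $h_j(t)=\beta_j^{-1}e^{-j^2T}\eta_j(T-t)$ satisfy $\int_0^Tg_kh_j\,dt=\delta_{jk}$ and $\sum\|h_j\|^2<\infty$. By the Cauchy--Schwarz inequality, $\sum|a_j|^2\le\|\sum a_kg_k\|^2\sum\|h_j\|^2$.

As the actuator take $z_{tt}=z_{xx}+b(x)u(t)$ with Dirichlet conditions and $b\in L_2[0,\pi]$, in the energy space $X_2=H_0^1[0,\pi]\times L_2[0,\pi]$. Let
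\[
v(t)=\int_0^\pi\big(c_1'z_x+c_2z_t\big)\,dx,
\]
with real $c_1\in H^2[0,\pi]\cap H_0^1[0,\pi]$ and $c_2\in H_0^1[0,\pi]$. Since $A_2^*=-A_2$, we have $c=(c_1,c_2)\in D(A_2^*)$. If $\int_0^\pi bc_2\,dx\ne0$, Theorem \ref{main} gives exact null-controllability in every time $T>0$.

\subsection{Rough initial states in the dual criterion}\label{counter}

Keep the Dirichlet plant, with $b_{1j}=1/j$ and $x_1^0=0$. Let $X_2=L_2(\mathbb R)$ and $(S_2(t)x)(s)=x(s+t)$. On $(0,T)$ put $c(s)=s^{-3/8}$ and $x_2^0(s)=(T-s)^{-3/8}$, and extend both by zero. Let $b_2\ge0$ be a nonzero smooth function supported in $(0,T)$. Then $b_2\in D(A_2)$ and $(b_2,c)>0$.

For any $u\in L_2$, formula (\ref{out}) gives $v(t)=B(T-t)^{1/4}+f(t)$. Here $B>0$ is a constant, and $f=K*u\in H^1$ because $K$ is continuously differentiable on $[0,T]$. Integrating the term with $f$ by parts, we find
\[
j\,(x_1(T),\psi_j)=\int_0^Te^{-j^2s}v(T-s)\,ds
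=f(T)j^{-2}+B\,\Gamma(5/4)j^{-5/2}+O(j^{-3}).
\]
This is nonzero for large $j$, so no $u\in L_2$ gives $x_1(T)=0$.

\section{Conclusion}

Under assumptions 1 and 2, Shklyar's theorem follows from the identity $\dot y_j=g_j\dot v$ and the feedback (\ref{fb}), together with Lemma \ref{zero} when $0\in\sigma_1$. The same argument gives his criterion for smooth controls and his theorem for the singular case. His dual criterion holds for actuator states in $D(A_2)$, but can fail for other states.

\end{document}
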